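# The Complexity of Perfect Sequences in Composed Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of low-dimensional distributions is *perfect* exactly when all its members are marginals of their composition (Jiroušek 2000). We determine how far this characterization can be made effective for positive rational tables. Testing perfectness is complete for the exact counting class $\mathsf{C_=P}$, already for three-dimensional binary tables with a common extension. Deciding whether a set of tables has a perfect ordering is equivalent to this test under Turing reductions, and it stays NP-hard when each single ordering is easy to test. Both problems are polynomial for two-dimensional tables.

The main theorem shows that a free choice of tables does not help. Let a positive distribution of $N$ variables, each with at most eight values, be given by an explicit factorization and by all its four-dimensional marginals. It is NP-hard to tell whether these marginals can be ordered into a perfect sequence generating it, or whether every sequence generating it contains a table of dimension above $N^{1/2-\varepsilon}$. With three in place of four, the question is decidable in polynomial time.

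## 1 INTRODUCTION

Compositional models build a multidimensional distribution by attaching low-dimensional tables one after another (Jiroušek 1997). The result depends on the order, and it need not reproduce the tables. Jiroušek (2000) proved that it reproduces all of them exactly for the perfect sequences, those on whose initial parts right and left composition agree. He compared such a sequence to a correctly assembled jigsaw puzzle. The comparison raises two questions. Can one check that a puzzle is correctly assembled? Can one assemble it from loose pieces?

Algorithms for computing with compositional models have since been developed (Bína and Jiroušek 2006, Malvestuto 2015), but we know of no lower bound for either question. Hardness of inference in Bayesian networks (Cooper 1990, Roth 1996) does not answer the first one directly. A reduction that outputs a perfect sequence must itself compute the marginal of every family of the network.

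The work closest to the second question concerns structure learning. Finding a best-fitting network is NP-hard (Chickering 1996, Srebro 2001). So is minimizing the number of parameters of a network that represents a distribution exactly (Bouckaert 1994, Chickering et al. 2004; see Bhattacharyya et al. 2025 for a promise version). Our main theorem replaces hardness of exact minimization by an exponential gap. It is NP-hard to distinguish distributions having a network with three parents per node, hence $O(N)$ parameters, from those that need $2^{N^{1/2-\varepsilon}}$ parameters in every network on the same variables.

The next section collects the tools. The third section deals with testing a sequence and the fourth with ordering a given set of tables. The fifth section contains the main theorem. Each lower bound is accompanied by a polynomial algorithm for tables of one dimension less.

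## 2 NOTATION AND AUXILIARY RESULTS

All variables have finitely many values, at least two. A *table* is a strictly positive distribution whose rational entries are listed explicitly. Its *dimension* is the number of its variables, and the dimension of a sequence is the largest dimension of its members. The marginal of $P$ on a set $K$ is $P^{(K)}$. Entropy, conditional mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\operatorname{Div}$. Logarithms are natural, and a *bit* takes the values $\pm1$.

Let $P_k$ be a table on $K_k$. The two operators of composition are

$$P_1\triangleright P_2=\frac{P_1P_2}{P_2^{(K_1\cap K_2)}},\qquad P_1\triangleleft P_2=\frac{P_1P_2}{P_1^{(K_1\cap K_2)}},$$

and they are applied from left to right. Put $U_k=K_1\cup\dots\cup K_k$ and $S_k=K_k\cap U_{k-1}$. The sequence $P_1,\dots,P_n$ *generates*

$$R=P_1\triangleright\dots\triangleright P_n=\prod_{k=1}^n \frac{P_k}{P_k^{(S_k)}}.\tag{1}$$

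A table that brings no new variable contributes the factor 1. The sequence is *perfect* if $P_1\triangleright\dots\triangleright P_k=P_1\triangleleft\dots\triangleleft P_k$ for all $k$. We use this notion only through Theorem 2 of (Jiroušek 2000).

**Lemma 1** *A sequence is perfect iff each of its members is a marginal of the distribution it generates.* □

The next three lemmata are standard in substance (Chow and Liu 1968, Csiszár 1975, Jiroušek 2011).

**Lemma 2** *Let positive distributions $P$ and $Q$ both be products of functions on the sets $K_1,\dots,K_n$. If their marginals on these sets agree, then $P=Q$.*

*Proof.* We have $\operatorname{Div}(P\|Q)+\operatorname{Div}(Q\|P)=\sum(P-Q)(\log P-\log Q)$. This is zero, because the last factor is a sum of functions on the sets $K_k$. □

**Lemma 3** *If all $P_k$ are marginals of a distribution $P$ on $U_n$, then*

$$\operatorname{Div}(P\|R)=\sum_k\Big(H(P_k)-H\big(P_k^{(S_k)}\big)\Big)-H(P)=\sum_k I(K_k\setminus S_k;\,U_{k-1}\setminus S_k\mid S_k),$$

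*where the mutual informations refer to $P$.*

*Proof.* Take the logarithm of (1), average it under $P$, and expand $H(P)$ by the chain rule. □

A *deletion order* lists the variables as $v_1,\dots,v_N$. We think of them as being marginalized out one at a time. The variables *present* after $v_i$ is deleted form the set $W_i=\{v_{i+1},\dots,v_N\}$.

**Lemma 4** *Let $P$ be a positive distribution of $N\ge d$ variables.*

*(a) Suppose that in some deletion order each $v_i$ is conditionally independent of the rest of $W_i$ given at most $d-1$ members of $W_i$. Then the set of all $d$-dimensional marginals of $P$ has a perfect ordering that generates $P$.*

*(b) Let $Q$, on the same variables, be generated by a sequence of dimension at most $d$. Then there are a deletion order and sets $T_i\subseteq W_i$ with $|T_i|\le d-1$ such that*

$$\operatorname{Div}(P\|Q)\ge\sum_i I(v_i;\,W_i\setminus T_i\mid T_i).$$

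*Proof.* (a) Begin with the marginal of the last $d$ variables. For $i=N-d,\dots,1$, append the marginal on $v_i$ and its conditioning set, padded to size $d$ from $W_i$. These tables generate $P$. Append the remaining marginals and use Lemma 1.

(b) Split each factor in (1) into conditionals of single variables, and reverse the order in which the variables are introduced. This gives $Q=\prod_i Q(v_i\mid T_i)$. Now use $-E_P\log Q(v_i\mid T_i)\ge H(v_i\mid T_i)$ and $H(P)=\sum_i H(v_i\mid W_i)$. □

We need two facts from complexity theory. A *GapP function* is the number of accepting paths of a polynomial-time nondeterministic machine minus the number of rejecting paths. These functions include the polynomial-time integer functions and are closed under differences, products and uniform exponential sums (Fenner et al. 1994). Their zero sets form the class $\mathsf{C_=P}\supseteq\mathsf{coNP}$. By the parsimonious Cook–Levin reduction, with $x_0$ recording acceptance, the following problem is $\mathsf{C_=P}$-complete.

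> **Balance.** Given a 3-CNF formula $\varphi$, viewed as a $\{0,1\}$-valued function of bits $x_0,x_1,\dots$, decide whether $\sum_x x_0\varphi(x)=0$.

Call a formula *regular* if each clause has three literals on distinct variables and each variable occurs in exactly five clauses. There is $\eta>0$ such that it is NP-hard to distinguish satisfiable regular formulas from *$\eta$-unsatisfiable* ones, in which every assignment falsifies at least a fraction $\eta$ of the clauses (Feige 1998). The number of clauses is always denoted by $m$.

## 3 TESTING A SEQUENCE

To make the test of Lemma 1 difficult, we hide a counting problem in one marginal while keeping all the other tables easy to compute. This is done by random masks, an idea familiar from private circuits (Ishai et al. 2003).

**Theorem 1** *Deciding whether a sequence of tables is perfect is $\mathsf{C_=P}$-complete. Hardness holds for binary sequences of dimension three whose members are marginals of one positive distribution and which are perfect without their last member.*

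*Proof.* From (1) we can compute an integer $q$ of polynomial length that clears the denominators of all values of $R$ and of the tables. Then

$$\sum_k\sum_y\big(qR^{(K_k)}(y)-qP_k(y)\big)^2$$

is a GapP function. By Lemma 1 it vanishes exactly for perfect sequences.

For hardness, take an instance $\varphi$ of Balance. Let $f_{j1},f_{j2},f_{j3}\in\{0,1\}$ indicate that the respective literals of clause $j$ are false. We define a Bayesian network $R$. Its roots are independent uniform bits: the variables $x$ of $\varphi$ and masks $r_1,\dots,r_m$. A *gate* with function $g$ is a bit $w$ with conditional probability $\frac12(1+\frac12wg)$, so its conditional mean is $g/2$. For $j=1,\dots,m$ introduce five gates, with the conventions $u_0=x_0$ and $v_0=1$:

| gate | $s_j$ | $t_j$ | $z_j$ | $u_j$ | $v_j$ |
|---|---|---|---|---|---|
| function | $f_{j1}f_{j2}$ | $\frac14-\frac12s_jf_{j3}$ | $t_jr_j$ | $u_{j-1}z_j$ | $v_{j-1}r_j$ |

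Each gate has at most two parents.

The marginal of each family, that is, of a node with its parents, is easy to find. The gates $s_j,t_j,z_j$ have at most six ancestors. Since $r_j$ is uniform and independent of $(t_j,u_{j-1},v_{j-1})$, induction shows that the parents of $u_j$ are independent and uniform, that the same holds for $v_j$, and that $u_j$ and $v_j$ are uniform.

Listed in topological order, the family marginals generate $R$, so they form a perfect sequence. Append the uniform table on $\{u_m,v_m\}$. The composition is still $R$, and the new sequence is perfect iff $\delta=E[u_mv_m]$ is zero.

Given the roots, $t_j$ has mean $(1-f_{j1}f_{j2}f_{j3})/8$ and the $z_j$ are independent. Hence

$$E[u_m\mid x,r]=2^{-5m}x_0\varphi(x)\prod_j r_j,\qquad E[v_m\mid x,r]=2^{-m}\prod_j r_j .$$

The bits $u_m$ and $v_m$ are independent given the roots, so $\delta=2^{-6m}E[x_0\varphi(x)]$. This is the required reduction.

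It remains to exhibit a common extension. If the network has $N$ nodes, then $R\ge2^{-N-5m}$, so $R-2^{-N}\delta u_mv_m$ is a positive distribution. It is uniform on $\{u_m,v_m\}$. It agrees with $R$ on every family, since no family contains both $u_m$ and $v_m$. □

By the theorem of Toda (1991), perfectness therefore has no characterization within the polynomial hierarchy unless that hierarchy collapses. The proof also shows that computing a two-dimensional marginal from a perfect sequence of dimension three is #P-hard.

## 4 ORDERING A SET OF TABLES

The *ordering problem* asks whether a given set of tables has a perfect ordering. Although there are $n!$ candidates, it is enough to test one.

**Theorem 2** *The ordering problem and the test of perfectness are equivalent under polynomial-time Turing reductions. For tables of dimension at most two, both are solvable in polynomial time.*

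*Proof.* For an ordering $\sigma$, let $R_\sigma$ be its composition and put $h(\sigma)=\sum_k(H(P_k)-H(P_k^{(S_k)}))$. Suppose that some perfect ordering exists and generates $P$. Lemma 3 gives

$$h(\sigma)=H(P)+\operatorname{Div}(P\|R_\sigma)\quad\text{for every }\sigma .$$

All values of $P$ and $R_\sigma$ are rationals of polynomial length. By Pinsker's inequality, the divergence is either zero or at least $\kappa=2^{-p}$, where $p$ is a fixed polynomial in the input length. Thus any $\sigma$ whose cost $h$ is less than $\kappa$ above the minimum generates $P$ and is perfect.

The cost can be evaluated to polynomially many digits in polynomial time. Such a $\sigma$ can therefore be found by binary search with an NP oracle, which by Theorem 1 can be simulated by tests of perfectness. One further test, applied to $\sigma$, decides the ordering problem.

Conversely, suppose that the tables in the proof of Theorem 1 have a perfect ordering, generating $Q$. The uniform table contributes a constant to (1), so $Q$ is a product of functions on the families. Lemma 2 gives $Q=R$, whence $\delta=0$. These tables thus have a perfect ordering iff $\delta=0$, and the ordering problem is $\mathsf{C_=P}$-hard.

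In dimension two, the two-dimensional tables that introduce a new variable form a forest. The composition is a Markov model on this forest, so the marginals needed in Lemma 1 are obtained by matrix multiplication. For consistent tables, $h(\sigma)$ is the sum of the one-dimensional entropies minus the sum of the mutual informations along the forest. Every spanning forest of the graph of tables arises from an ordering. A maximum-weight spanning forest, as in (Chow and Liu 1968), computed with sufficiently accurate weights, gives the ordering to be tested. □

The difficulty in Theorem 1 comes from an exponentially small discrepancy. Ordering has a second difficulty, which has nothing to do with precision.

**Theorem 3** *There is $c>0$ with the following property. Let $P$ be a given product of binary Markov chains of at most eleven variables each, with $N$ variables in all. Let a set of its marginals be given, each a copy of the table $T(u,v,w)=\frac18(1+\frac12uv)$. It is NP-hard to distinguish the case in which some ordering is perfect from the case in which none is and every ordering $\sigma$ has $\operatorname{Div}(P\|R_\sigma)\ge cN$.*

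*Proof.* Take a regular formula. All chains below are independent, with uniform bits and correlation $\frac12$ along each edge. Each clause $C$ receives a chain $y_C,y'_C$. Each propositional variable receives a chain with ten edges, whose ends $z_\ell$ and $z_{\neg\ell}$ stand for its two literals. Match these ten edges with the ten variables $y_C,y_C'$ of the five clauses in which it occurs. The tables are the marginals on

- $\{y_C,y'_C,z_\ell\}$, for each literal $\ell$ of $C$ (*clause tables*);
- each edge of a long chain together with its matched variable (*edge tables*).

By Lemmata 1 and 2, an ordering is perfect iff it generates $P$.

Given a satisfying assignment, list first one clause table with a true literal for each clause. Then list the edge tables of each long chain, starting from its true end, and finally the remaining tables. Every mutual information in Lemma 3 vanishes, so this ordering is perfect.

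Now let the formula be $\eta$-unsatisfiable and consider any ordering. An edge is *completed* at the first step $k$ at which both its ends lie in $U_k$. It is *broken* if it is not contained in that $K_k$. In this case one end $u$ is new and the other end $v$ lies in $U_{k-1}\setminus S_k$. The $k$-th term in Lemma 3 is then at least $I(u;v\mid S_k)$. This quantity is positive and has only finitely many possible values, so it is at least an absolute constant $\gamma>0$. One step breaks at most six edges.

Declare $\ell$ true if $z_\ell$ appears before $z_{\neg\ell}$. We claim that each false clause $C$ has a broken edge in its own chain or in one of its three long chains. Suppose not. The edge $y_Cy_C'$ is then completed, at a step $k$, by a clause table containing some $z_\ell$. As $\ell$ is false, both ends of its chain lie in $U_k$.

Each step completes at most one edge of this chain, and does so only when it adds a vertex. The number of components of the part already introduced therefore never decreases. It ends at one, so the whole chain lies in $U_k$. Its ten edges were completed by their own edge tables, necessarily before step $k$. But these tables contain both $y_C$ and $y'_C$, contrary to the choice of $k$.

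An edge is counted for at most five clauses. Hence $\operatorname{Div}(P\|R_\sigma)\ge\gamma\eta m/30$, while $N=O(m)$. □

On these instances the terms of Lemma 3 split over chains of bounded length. Any single ordering can thus be tested in polynomial time.

## 5 COMPLETE SYSTEMS OF MARGINALS

The distribution in Theorem 3 is simple, and only its tables are awkwardly chosen. We now allow any tables. In dimension three this removes the difficulty.

**Theorem 4** *Let $P$ be given, up to normalization, as a product of explicitly listed positive rational factors. One can decide in polynomial time whether a sequence of dimension at most three generates $P$.*

*Proof.* In a positive distribution, the *boundary* $\partial v$ consists of the variables that depend on $v$ given all the others. A set makes $v$ conditionally independent of the rest iff it contains $\partial v$ (Lauritzen 1996). By Lemma 4, we seek a deletion order in which every variable has a boundary of size at most two when it is deleted.

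Deleting $v$ divides the distribution by $P(v\mid\partial v)$, so new dependences arise only within $\partial v$. If $|\partial v|\le2$, each member of $\partial v$ loses $v$ and gains at most one variable. Thus no boundary grows in size.

Suppose that a valid order exists and $|\partial v|\le2$. The boundary of $v$ has size at most two throughout that order. At any stage, the additional deletion of $v$ therefore does not enlarge the boundary of the next variable. So $v$ can be moved to the front, and greedy deletion is correct.

To implement it, fix a reference state and maintain the canonical factorization, in which a factor equals 1 whenever one of its arguments has the reference value. Two variables are in each other's boundary iff they share a nontrivial canonical factor. Initially these factors sit on subsets of the given scopes, and Möbius inversion computes them in polynomial time. A deletion sums the product of the factors containing $v$, and changes only factors on subsets of $\partial v$. Each new entry is an alternating product of at most four values of a marginal of $P$, so it has polynomial length. □

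In dimension four the situation is entirely different.

**Theorem 5** *Consider positive distributions $P$ of $N$ variables with at most eight values each. Let $P$ be given as a product of explicit rational factors of at most four variables, together with all its four-dimensional marginals. Let* (Y) *be the statement that these marginals have a perfect ordering that generates $P$.*

*(a) For every $0<\varepsilon<\frac12$, it is NP-hard to distinguish* (Y) *from the case in which no sequence of dimension at most $N^{1/2-\varepsilon}$ generates $P$.*

*(b) For every $d\ge4$ there is $c_d>0$ such that it is NP-hard to distinguish* (Y) *from the case in which $\operatorname{Div}(P\|Q)\ge c_dN$ for every $Q$ on the same variables generated by a sequence of dimension at most $d$.*

By Lemma 2, a perfect ordering of these marginals can only generate $P$, so in the negative cases there is none. The order of the gap in (b) is the largest possible, since the uniform distribution is within $N\log 8$ of $P$. We give the construction and three lemmata before the proof.

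A *check* is a set $E$ of bits with a weight $\theta\in(0,1)$. It stands for the factor $1+\theta\chi_E$, where $\chi_E$ is the product of the bits in $E$. Up to a constant, products of checks are marginalized by the following rule.

> (∗) Summing out a bit that lies in exactly one check removes that check. Summing out a bit that lies in exactly two checks replaces them by their symmetric difference, with the product of their weights.

Fix $d\ge4$ and put $M=2d+4$ and $L=2dM$. A *hub* is a variable consisting of one bit. A *track* involves a set $\Gamma$ of one to three hubs, called its *starters*, and $M$ further hubs $k_1,\dots,k_M$, called its *keys*. Indices of keys are read modulo $M$. The track also has $2L$ *inner* variables of three bits each, arranged in the order

$$A_1,B_1,\dots,A_L,B_L,\qquad A_j=(a_j,a'_j,a''_j),\quad B_j=(b_j,b'_j,b''_j).$$

Its *main checks* are the *start check* $\Gamma\cup\{a_1\}$ and, for $j=1,\dots,L$,

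$$\{a_j,b_j\},\qquad \{k_j,a'_j\},\qquad \{a'_j,b'_j\},\qquad \{b_j,b'_j,a_{j+1}\},$$

where $a_{L+1}$ is omitted. We call the second of these a *key check*. Each key occurs in $2d$ key checks. Each *main bit* $a_j,a'_j,b_j,b'_j$ lies in exactly two checks. With checks as nodes and main bits as edges, the $4L+1$ main checks form a tree.

A track may be *tagged* by two further hubs $x,x'$. For odd $j<L$, the pair $(B_j,A_{j+1})$ is then *attached* to $x$ by the checks

$$\{x,b''_j\},\qquad\{b''_j,a''_{j+1}\}.$$

For even $j<L$ it is attached to $x'$ in the same way.

Now take a regular formula. A *conflict* is a pair $\{o,o'\}$ of occurrences of opposite literals. A clause takes part in at most $12\le M$ conflicts. Create a hub $x_o$ for every occurrence and a hub $g_{oo'}$ for every conflict, together with the following tracks.

- Each clause has an untagged track. Its starters are the three hubs $x_o$ of the clause. Its keys are the hubs $g_{oo'}$ of the conflicts of the clause, supplemented by new hubs.
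- Each conflict $\{o,o'\}$ has a track with the single starter $g_{oo'}$ and with new keys. It is tagged by $x_o$ and $x_{o'}$.

Let $P$ be proportional to the product of all checks, each with weight $\frac12$. Every check involves at most four variables, and $N=O(md^2)$.

**Lemma 5** *The normalizing constant and all four-dimensional marginals of $P$ can be computed in polynomial time.*

*Proof.* We show that the checks are linearly independent over $\mathbb F_2$. Consider a family of checks with empty symmetric difference. The bits $a''_{j+1}$, and then the bits $b''_j$, exclude all tag checks. The main bits force the family to contain all or none of the main checks of each track. The main checks of a track sum to its set of starters, since each key occurs an even number of times. These sets are nonempty and disjoint, so the family is empty.

Expanding the product now shows that its average is 1. It also shows that $E_P\chi_S=2^{-|J|}$ if $S$ is the symmetric difference of a family $J$ of checks, and that $E_P\chi_S=0$ if there is no such family. Gaussian elimination finds $J$. Fourier inversion on at most twelve bits gives each marginal. □

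**Lemma 6** *If the formula is satisfiable, then* (Y) *holds.*

*Proof.* By Lemma 4(a), it suffices to delete the variables so that each shares checks with at most three others when it is deleted. Every step below follows (∗). Fix a satisfying assignment.

First, in each conflict track, delete the pairs attached to the true occurrence. In a pair $(B_j,A_{j+1})$, begin with $A_{j+1}$, which shares checks with $B_j,B_{j+1},k_{j+1}$. Then delete $B_j$, which now shares checks with $A_j$, $B_{j+1}$ and its tag hub. The tag checks disappear, and the main checks involved become

$$\{a_j,a'_j,b_{j+1}\},\qquad\{k_{j+1},b'_{j+1}\}.\tag{2}$$

These pairs do not interfere, since they are separated by pairs attached to the other hub.

Next we note that a track whose start check has disappeared can be deleted from left to right, whether or not it has been thinned in this way. The leftmost variable, with index $j$, shares checks only with $k_j$, the next present inner variable, and at most one tag hub. Its first bit lies in a single check. There are three cases, and each restores this situation.

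- It is $A_j$, followed by $B_j$. The check $\{a_j,b_j\}$ disappears, and the key check becomes $\{k_j,b'_j\}$.
- It is $A_j$, followed by $B_{j+1}$. The first check in (2) disappears, and then so does $\{k_j,a'_j\}$.
- It is $B_j$. The check $\{b_j,b'_j,a_{j+1}\}$ disappears, and then so does $\{k_j,b'_j\}$.

The two tag checks of a pair merge when $B_j$ is deleted and disappear with $A_{j+1}$. At the end no check of the track remains.

After the first step, the hub of a true occurrence lies only in the start check of its clause. Delete one such hub in every clause, and then the inner variables of all clause tracks. Each $g_{oo'}$ now lies only in its start check. Delete these hubs, and then the inner variables of the conflict tracks. The remaining hubs lie in no check. □

For the converse, fix an arbitrary deletion order and put $\theta_0=2^{-4L-1}$. Two present variables are *neighbours* if some bit of one and some bit of the other have a conditional log odds ratio of absolute value at least $\theta_0$, for all values of the other present bits. A variable is *overloaded* if it has at least $d$ neighbours when it is deleted.

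Suppose that, in a factorization of the current marginal, exactly one factor contains two given bits, and that this factor is a check of weight $\theta\ge\theta_0$. Their log odds ratio is then $\pm2\log\frac{1+\theta}{1-\theta}$, so their variables are neighbours.

**Lemma 7** *Consider a track at a moment when all its starters are present. Suppose that none of its keys or inner variables deleted so far was overloaded. Then all its keys are present, and so is at least one of any $M$ consecutive inner variables.*

*Proof.* Call a maximal run of deleted inner variables a *gap*. We assume that the keys are present and all gaps are shorter than $M$, and show that this survives the deletion of any key or inner variable that is not overloaded. Other deletions do not affect it.

All hubs in the main checks are present, and the main bits occur in no other checks. The current marginal is therefore a function free of these main bits, multiplied by *residual checks*. By (∗), the residual checks arise by contracting the tree edges that correspond to deleted bits. Their weights are at least $\theta_0$.

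The *window* of a present inner variable $v$ consists of $v$ and the gaps adjacent to it. It has at most $2M-1$ variables, so the $A_j$ in it have distinct keys. Main bits that share an original check belong to equal or consecutive variables. Hence a residual check containing a bit of $v$ can have absorbed the key check $\{k_j,a_j'\}$ only if $A_j$ lies in the window of $v$. Here an unchanged check counts as absorbed by itself. Since the keys in the window are distinct, we obtain:

> (∗∗) If a residual check contains a bit of $v$ and has absorbed $\{k_j,a'_j\}$, then it is the only factor containing both that bit and $k_j$. So $v$ and $k_j$ are neighbours.

Consider a key. The tree is not wholly contracted, so each of the $2d$ checks of this key is absorbed in a residual check containing a bit of some present inner variable. These variables are distinct, because a window meets the key at most once. By (∗∗), the key would be overloaded if it were deleted now.

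Consider an inner variable $v$ whose adjacent gaps have lengths $l_1,l_2\ge0$. Suppose that $A_j$ and $B_j$ both lie in one of these gaps. The tree path from $\{k_j,a_j'\}$ towards $v$ uses the edges

$$a'_j,b'_j,a_{j+1},b_{j+1},\dots\qquad\text{or}\qquad a'_j,b'_j,b_j,a_j,b_{j-1},\dots,$$

according as $v$ is to the right or to the left. All of them are contracted until a bit of $v$ is reached. By (∗∗), $k_j$ is a neighbour of $v$. There are at least $(l_1+l_2-4)/2$ such indices $j$, and their keys are distinct. If $v$ is not overloaded, this number is at most $d-1$. The new gap then has length $l_1+l_2+1\le2d+3<M$. □

*Proof of Theorem 5.* Lemma 5 shows that the instance can be written down in polynomial time, and Lemma 6 covers satisfiable formulas. Let the formula be $\eta$-unsatisfiable, and take any deletion order.

In each clause choose the occurrence whose hub is deleted first. The clauses whose chosen occurrence conflicts with no other chosen occurrence can be satisfied simultaneously. There are therefore at least $\eta m/2$ conflicts between chosen occurrences.

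Let $\{o,o'\}$ be one of them, with $x_o$ deleted after $x_{o'}$, and let $C$ be the clause of $o$. Consider the moment just before $x_o$ is deleted. All starters of the track of $C$ are present. Suppose that no key or inner variable of this track, or of the track of $\{o,o'\}$, is overloaded. By Lemma 7, the key $g_{oo'}$ is present. Lemma 7 then applies to the conflict track, and shows that at least $2L/M=4d$ of its inner variables are present.

Only $A_1$ and $B_L$ belong to no attached pair, so at least $2d-1$ pairs have a present member. At least $d$ of these pairs are attached to the same hub $x\in\{x_o,x_{o'}\}$. They also had present members when $x$ was deleted. Each of them gave $x$ a neighbour, through $\{x,b_j''\}$ or through the residual check $\{x,a''_{j+1}\}$. Thus $x$ is overloaded.

Every conflict between chosen occurrences therefore yields an overloaded variable in one of its tracks. No variable is counted more than 24 times, so at least $\eta m/48$ variables are overloaded.

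Now let $Q$ be generated by a sequence of dimension at most $d$, and use the deletion order from Lemma 4(b). An overloaded $v_i$ has a neighbour outside $T_i$. If $\beta,\beta'$ are the bits that witness this, the chain rule gives

$$I(v_i;W_i\setminus T_i\mid T_i)\ \ge\ I(\beta;\beta'\mid\text{all other present bits})\ >\ 0.\tag{3}$$

Hence $Q\ne P$. Choose $d=m^r$ for a sufficiently large constant $r$. Since $N=O(m^{2r+1})$, we have $d\ge N^{1/2-\varepsilon}$ for large $m$. This proves (a).

For (b), keep $d$ fixed. Each bit lies in at most $\Delta$ original checks, where $\Delta$ depends only on $d$. Flipping a bit changes $P$, and hence any marginal of $P$, by a factor of at most $3^\Delta$. The conditional $2\times2$ tables in (3) thus have entries bounded away from zero and log odds ratios of absolute value at least $\theta_0$. By compactness, their mutual information is at least some $\gamma_d>0$. Consequently $\operatorname{Div}(P\|Q)\ge\gamma_d\eta m/48\ge c_dN$. □

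A short calculation shows why a tagged track forces a choice. Deleting the pair $(B_1,A_2)$ leaves the checks $\{a_1,a_1',b_2\}$ and $\{k_2,b_2'\}$. If we also delete the next pair, which is attached to the other hub, we get $\{a_1,a_1',k_2,b_3\}$ and $\{k_3,b_3'\}$. Each further pair adds another key to the long check. Either hub can be detached using four-dimensional tables, but detaching both requires large ones as long as the starter is present.

## 6 CONCLUSIONS

For positive tables, the characterization of perfect sequences by their marginals gives efficient algorithms in dimension two. In dimension three, testing a sequence is complete for exact counting, and ordering a set of tables is NP-hard even approximately. When a factorization of the distribution is known and any tables may be used, the threshold moves from three to four. From there on, even a large allowance in dimension does not make the problem tractable.

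Two questions remain. The first concerns the parameters of Theorem 5. We have not proved it for binary variables, and we do not know whether $N^{1/2-\varepsilon}$ can be raised to $N^{1-\varepsilon}$.

The second concerns the completed picture. By Lemma 2, a set of tables that has a perfect ordering determines the generated distribution uniquely. In our hard instances this distribution is known, and it is the ordering that is hard to find. We do not know how hard it is to evaluate the distribution from the shuffled tables alone.
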